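\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\free}[1]{\mathbb{F}(#1)}
\newcommand{\supp}{\mathrm{Supp}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{\bf Limits of Consistency up to a Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atserias and Kolaitis proved that, over every positive commutative monoid $\K$, relations on an acyclic schema are globally consistent as soon as they have pairwise consistent lifts to the free cover of $\K$. We ask how far this result can be improved. Call a cover \emph{adequate} if it can take the place of the free cover. When $\K$ is finitely generated and cancellative, we show that a cover is adequate if and only if it factors through the free cover. When $\K$ is a closed pointed convex cone of finite dimension, the same holds with a monoid of measures in place of the free monoid. When $\K$ is finite, adequacy is equivalent to a set-valued factorization, which cannot always be made single-valued; moreover, a finite adequate cover exists exactly when $\K$ is a union of groups, and it may need exponential size. The adequacy of an identity cover can be tested on the path of length three. We prove that, in contrast, a class of trees tests the adequacy of all covers if and only if it has unbounded pathwidth. As an application, a finite-dimensional quantum channel is entanglement breaking if and only if it makes every pairwise consistent collection of measurements over a tree globally consistent.
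\end{abstract}

\section{Introduction}

Pieces of data may agree wherever they overlap and still fail to come from a common source. For ordinary relations, Beeri, Fagin, Maier, and Yannakakis~\cite{BFMY} proved that the schemas on which this never happens are the acyclic ones. The same schemas play this role for probability distributions~\cite{Vor} and for bags~\cite{AK21}. Atserias and Kolaitis~\cite{AK} placed these results in one framework by annotating tuples with elements of a positive commutative monoid~$\K$. They found that pairwise consistency implies global consistency on all acyclic schemas exactly when $\K$ has the \emph{transportation property}, and that it is enough to check one schema, the path $P_3$ of length three. Many natural monoids fail this test, among them truncated counters, truncated powersets, and positive semidefinite matrices.

For such monoids, Atserias and Kolaitis proposed a remedy. A \emph{cover} of $\K$ is a surjective homomorphism $h:\M\to\K$, and $\K$-relations are \emph{pairwise consistent up to $h$} if they are the images of pairwise consistent $\M$-relations. Let us call $h$ \emph{adequate} if this condition implies global consistency on all acyclic schemas. The last theorem of~\cite{AK} shows that the \emph{free cover}, whose domain is the free commutative monoid on the non-zero elements of $\K$, is always adequate. Thus two extreme covers are understood: the free cover always works, and the identity cover works exactly under the transportation property. The positive results in the sequel~\cite{AK25} assume the transportation property, and we know of no characterization of the adequate covers. There is good reason to want one, since the free cover is very large and is infinite even when $\K$ is finite.

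Our main result is a converse to the theorem on the free cover. If $\K$ is finitely generated and cancellative, then every adequate cover of $\K$ factors through the free cover. No assumption is made about the domain $\M$, which need not have the transportation property. It follows that all adequate covers of such a monoid define the same notion of pairwise consistency, even on cyclic schemas, and that each of them contains a free monoid with one generator for each atom of $\K$. In this sense, the theorem of Atserias and Kolaitis cannot be improved.

The difficulty is that a witness to consistency may treat two occurrences of the same annotation differently, while a homomorphism may not. We use large trees to test all ways of repeatedly merging and splitting annotations. A pigeonhole argument then produces an additive \emph{set-valued} map, from which we select a homomorphism by taking lexicographic minima. This last step is a known device in the theory of Minkowski addition (see~\cite{Ziv}). The argument applies to every monoid that has what we call a compact cover, and it determines the adequate covers of all four types of monoids listed in~\cite[Section~5.6]{AK} as lacking the transportation property. For finite monoids the selection step can fail: we construct an adequate cover of a $15$-element monoid that factors through no monoid with the transportation property. We also show that a finite monoid with $n$ elements has a finite adequate cover exactly when it is a union of groups. In that case $2^{n-1}$ elements suffice and $2^{n-2}$ may be necessary.

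For cones of positive semidefinite matrices, the factorization theorem is a statement about quantum measurements. Heinosaari, Kiukas, Reitzner, and Schultz~\cite{HKRS} showed that a channel can make all measurements jointly measurable without being entanglement breaking. We show that, in finite dimension, this gap closes when the measurements are allowed to overlap along a tree. We deduce that every finite-dimensional bipartite entangled state produces globally inconsistent statistics in some experiment in which the schema of each party is a tree.

Finally, we ask whether a small schema such as $P_3$ can test the adequacy of arbitrary covers. The answer is negative, even for covers of submonoids of $\N$. For each $k$, we construct such a cover that is not adequate, but works on every schema that has a join tree of pathwidth at most $k$. This is tight for trees: a class of trees tests the adequacy of all covers if and only if its pathwidth is unbounded.

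\section{Preliminaries}

\paragraph{Monoids and Relations}
Throughout, a \emph{monoid} is a commutative monoid $\K=(K,+,0)$ that is \emph{positive}, which means that $a+b=0$ only if $a=b=0$. We write $K^+=K\setminus\{0\}$, and $a\sqsubseteq b$ if $a+c=b$ for some $c$. The free monoid $\free{X}$ consists of the finite multisets of elements of $X$. We write $[n]=\{1,\ldots,n\}$.

A \emph{$\K$-relation} $R(X)$ assigns an element of $K$ to each tuple over the finite set $X$ of attributes, in such a way that the set $\supp(R)$ of tuples with non-zero value is finite. The domains of the attributes may be chosen freely. For $Y\subseteq X$, the \emph{marginal} $R[Y]$ is given by $R[Y](t)=\sum_{r:\,r[Y]=t}R(r)$. The single value of $R[\emptyset]$ is the \emph{total} of $R$. By positivity, $\supp(R[Y])$ is the projection of $\supp(R)$. If $h$ is a homomorphism, then $(h\circ R)[Y]=h\circ R[Y]$.

\paragraph{Schemas and Consistency}
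A \emph{schema} is a hypergraph $H$ whose hyperedges $X_1,\ldots,X_m$ are sets of attributes. It is \emph{acyclic} if it has a \emph{join tree}, that is, a tree on the hyperedges in which the hyperedges containing any given attribute form a subtree. A graph that is a tree with at least one edge is viewed as an acyclic schema whose hyperedges are its edges.

A collection $R_1(X_1),\ldots,R_m(X_m)$ is \emph{globally consistent} if some $\K$-relation $W$, called a \emph{witness}, satisfies $W[X_i]=R_i$ for all $i$. It is \emph{pairwise consistent} if every two of its members are globally consistent. It is \emph{inner consistent} if $R_i[X_i\cap X_j]=R_j[X_i\cap X_j]$ for all $i,j$. Each of these conditions implies the next. If the last equation holds for the pairs that are adjacent in a join tree $J$, then we say that the collection \emph{agrees along $J$}.

\paragraph{The Transportation Property}
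A monoid has the \emph{transportation property} if, whenever $b_1+\cdots+b_m=c_1+\cdots+c_n$, there is an $m\times n$ matrix over the monoid with row sums $b_i$ and column sums $c_j$. In algebra this is called the refinement property. It holds for $\N$, for $\R^{\geq0}$, for powersets under union, and for free monoids~\cite{AK}. It passes to products coordinate by coordinate.

\begin{theorem}[Theorem~3 in \cite{AK}]\label{thm:AK}
For every monoid $\K$, the following statements are equivalent:
\begin{enumerate}\itemsep=0pt
\item[(1)] $\K$ has the transportation property.
\item[(2)] Every two inner consistent $\K$-relations are globally consistent.
\item[(3)] Pairwise consistent $\K$-relations over an acyclic schema are globally consistent.
\item[(4)] Pairwise consistent $\K$-relations over $P_3$ are globally consistent.
\end{enumerate}
\end{theorem}

We will use the following form of this result, which is implicit in its proof.

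\begin{lemma}\label{lem:along}
If $\K$ has the transportation property, then every collection of $\K$-relations that agrees along a join tree is globally consistent.
\end{lemma}

\begin{proof}
Order the hyperedges so that each $X_i$ with $i>1$ is adjacent to an earlier $X_j$. Then $X_i\cap(X_1\cup\cdots\cup X_{i-1})=X_i\cap X_j$. Hence a witness for $R_1,\ldots,R_{i-1}$ is inner consistent with $R_i$, and Theorem~\ref{thm:AK}(2) gives a witness for $R_1,\ldots,R_i$.
\end{proof}

\paragraph{Covers}
A \emph{cover} of $\K$ is a surjective homomorphism from a monoid onto $\K$. Its \emph{size} is that of its domain. The \emph{free cover} $\free{K^+}\to\K$ sends a multiset to its sum. It is convenient to define adequacy for homomorphisms that need not be surjective.

\begin{definition}
A homomorphism $h:\M\to\K$ is \emph{adequate for a schema $H$} if $h\circ R_1,\ldots,h\circ R_m$ is globally consistent whenever $R_1,\ldots,R_m$ is a pairwise consistent collection of $\M$-relations over $H$. It is \emph{adequate} if it is adequate for every acyclic schema.
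\end{definition}

For a cover $h$, adequacy for $H$ is what~\cite{AK} calls the local-to-global consistency property of $H$ up to $h$. Theorem~4 of~\cite{AK} states that the free cover is adequate and that no cover of a non-trivial monoid is adequate for a cyclic schema.

We say that $h$ \emph{factors through} a homomorphism $\pi:\T\to\K$, or through the monoid $\T$, if $h=\pi\circ g$ for some homomorphism $g:\M\to\T$. Homomorphisms preserve witnesses. Hence, by Theorem~\ref{thm:AK}, a homomorphism that factors through a monoid with the transportation property is adequate.

\section{Adequacy and Factorization}

In this section we prove a converse to the preceding observation. We first show that trees capture adequacy, and that inner consistency can be used in place of pairwise consistency.

\subsection{Reduction to Trees}

A tree $G'$ is an \emph{expansion} of a tree $G$ if $G$ is obtained from $G'$ by contracting edges, and no two of the uncontracted edges share a vertex in $G'$. For example, subdividing every edge of $G$ twice gives an expansion of $G$. The next lemma adapts the construction used in~\cite{AK} to prove (4)~$\Longrightarrow$~(1) in Theorem~\ref{thm:AK}.

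\begin{lemma}\label{lem:expansion}
If $h:\M\to\K$ is adequate for an expansion $G'$ of a tree $G$, then $h$ maps every inner consistent collection over $G$ to a globally consistent collection.
\end{lemma}

\begin{proof}
Let $(R_e)$ be inner consistent over $G$. Let $R_A$ be the common marginal on a vertex $A$, and let $u$ be the common total. Give each uncontracted edge of $G'$ the relation of the corresponding edge of $G$. Give each edge that is contracted into $A$ the diagonal relation $(a,a)\mapsto R_A(a)$. Call these relations $Q_e$. Choose a fresh value $*$, and obtain $Q_e^+$ from $Q_e$ by giving the tuple $(*,*)$ the value $u$.

The collection $(Q_e^+)$ is pairwise consistent. If two edges share a vertex, then their relations have the same marginal on it and one of them is diagonal, so duplicating a column of the other gives a witness. If $e$ and $f$ are disjoint, then a witness gives the value $Q_e(r)$ to $(r,(*,*))$ and the value $Q_f(s)$ to $((*,*),s)$, for all $r\in\supp(Q_e)$ and $s\in\supp(Q_f)$.

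Let $W$ be a witness for $(h\circ Q_e^+)$. Every tuple in $\supp(W)$ projects into $\supp(Q_e^+)$ for every $e$. Since $G'$ is connected, such a tuple either is constantly $*$ or avoids $*$. It also takes equal values at the ends of each contracted edge. Deleting the constant tuple $*$ and identifying the ends of the contracted edges therefore turns $W$ into a witness for $(h\circ R_e)$.
\end{proof}

A graph has \emph{pathwidth} at most $k$ if there is a sequence of sets of at most $k+1$ vertices, called \emph{bags}, such that every edge lies in a bag and every vertex occurs in a non-empty interval of bags. Robertson and Seymour~\cite{RS} proved that, for every tree $G$, the graphs without $G$ as a minor have bounded pathwidth.

\begin{proposition}\label{prop:trees}
If a homomorphism is adequate for all members of a class of trees of unbounded pathwidth, then it is adequate.
\end{proposition}

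\begin{proof}
Let $h$ be the homomorphism and let $G$ be any tree. Some member of the class has the double subdivision of $G$ as a minor. A connected minor of a tree can be obtained by contractions alone, so this member is an expansion of $G$. Thus the conclusion of Lemma~\ref{lem:expansion} holds for every tree $G$.

Now let $R_1(X_1),\ldots,R_m(X_m)$ be pairwise consistent, where $m\geq2$, and let $J$ be a join tree. Form a tree $G$ with an attribute $A_i$ for each node $X_i$ of $J$ and an attribute $A_{ij}$ subdividing each edge. On $\{A_i,A_{ij}\}$ put the relation that gives the value $R_i(r)$ to the pair $(r,r[X_i\cap X_j])$. This collection is inner consistent, so its image has a witness $W$. A tuple in $\supp(W)$ amounts to tuples $r_1,\ldots,r_m$ that agree along $J$, and hence to one tuple over $X_1\cup\cdots\cup X_m$. Read in this way, $W$ is a witness for $(h\circ R_i)$.
\end{proof}

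\subsection{The Factorization Theorem}

\begin{definition}
A cover $\pi:\T\to\K$ is \emph{compact} if $\T$ has the transportation property and carries a Hausdorff topology in which addition is continuous and every fiber $\pi^{-1}(a)$ is compact. It is also \emph{linear} if $\T$ is a submonoid of $(\R^I,+)$, for some set $I$, and its topology is induced by the product topology.

A \emph{set-valued factorization} of $h:\M\to\K$ through $\pi$ is a family of non-empty compact sets $S_x\subseteq\pi^{-1}(h(x))$, for $x\in M$, such that $S_0=\{0\}$ and, for all $x,y\in M$,
\[
S_{x+y}=S_x+S_y:=\{s+t: s\in S_x,\ t\in S_y\}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $\pi:\T\to\K$ be a compact cover and let $h:\M\to\K$ be a homomorphism. The following statements are equivalent:
\begin{enumerate}\itemsep=0pt
\item[(1)] $h$ is adequate.
\item[(2)] $h$ has a set-valued factorization through $\pi$.
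\end{enumerate}
If $\pi$ is linear, then they are also equivalent to the following:
\begin{enumerate}\itemsep=0pt
\item[(3)] $h$ factors through $\pi$.
\item[(4)] $h$ factors through a monoid with the transportation property.
\end{enumerate}
\end{theorem}

The proof needs some terminology and two lemmas. Put $F_0=\{0\}$, and $F_x=\pi^{-1}(h(x))$ for $x\in M^+$. These sets are non-empty and compact, and $F_x+F_y\subseteq F_{x+y}$ because $\M$ is positive. A \emph{token} is a pair $(x,t)$ with $t\in F_x$. A \emph{list} is a finite family $\mathbf x=(x_i)$ of elements of $M$, and a \emph{lift} of $\mathbf x$ is a point of $F(\mathbf x)=\prod_iF_{x_i}$. A \emph{merge} replaces two entries of a list by their sum. A \emph{split} replaces an entry by two elements whose sum is that entry.

Let $\mathcal G(\mathbf x)$ be the rooted tree, in general infinite, defined as follows. The root carries the list $\mathbf x$. Each node has one child for every merge and every split of its list, and this child carries the resulting list. A \emph{labeling} of $\mathcal G(\mathbf x)$ assigns to every node a lift of its list, subject to one condition for each edge: the merge that turns the longer list into the shorter one also turns the longer lift into the shorter one. A lift $(t_i)$ of $\mathbf x$ is \emph{safe} if it is the value of some labeling at the root. In this case we also call the family of tokens $(x_i,t_i)$ safe.

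\begin{lemma}\label{lem:safe}
If $h$ is adequate, then the following statements hold:
\begin{enumerate}\itemsep=0pt
\item[(a)] The safe lifts of any list $\mathbf x$ form a non-empty closed subset of $F(\mathbf x)$.
\item[(b)] Every subfamily of a safe family is safe.
\item[(c)] A safe family remains safe if two of its tokens $(x,s),(y,t)$ are replaced by $(x+y,s+t)$.
\item[(d)] If a safe family contains $(x+y,u)$, then this token can be replaced by some tokens $(x,s),(y,t)$ with $s+t=u$ so that the family remains safe.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b), restrict a labeling to the nodes reached without touching the omitted entries, and drop those entries. For (c) and (d), restrict a labeling to the subtree at the appropriate child of the root.

For (a), the assignments of lifts to the nodes form a compact space by Tychonoff's theorem, and each edge condition is closed. Thus the labelings form a compact set, and its projection to the root is closed. To show that it is non-empty, it suffices to label an arbitrary finite subtree $G$ with at least one edge.

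Regard each node of $G$ as an attribute whose values are the indices of its list. Consider an edge $\{A,B\}$, where $A$ carries the longer list $(y_i)$, and let $\mu$ be the map from the indices of $A$ to those of $B$ that describes the merge. On this edge put the relation $(i,\mu(i))\mapsto y_i$. Its two marginals are the lists at $A$ and $B$, so the collection is inner consistent. By Lemma~\ref{lem:expansion}, its image under $h$ has a witness $W$. Choose a $\T$-relation $W^*$ with the same support as $W$ and with $\pi\circ W^*=W$, and label each node $A$ by $W^*[A]$.

If $A$ carries the list $(y_i)$, then $\pi(W^*[A](i))=h(y_i)$. If $y_i=0$, then no tuple of $\supp(W)$ has the value $i$ at $A$, so $W^*[A](i)=0$. Hence the labels are lifts. For an edge $\{A,B\}$ as above, every tuple $r\in\supp(W)$ has $r(B)=\mu(r(A))$. Therefore $W^*[B](j)=\sum_{i:\,\mu(i)=j}W^*[A](i)$, which is the edge condition.
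\end{proof}

The second lemma is a compact form of the pigeonhole principle. It will let us use the same lift for arbitrarily many copies of an element.

\begin{lemma}\label{lem:diagonal}
Let $C$ be a compact space, and let $Z_n\subseteq C^n$ be non-empty and closed for each $n\geq1$. Suppose that every subsequence of length $k\geq1$ of a point of $Z_n$ belongs to $Z_k$. Then there is a $c\in C$ such that $(c,\ldots,c)\in Z_n$ for all $n$.
\end{lemma}

\begin{proof}
Otherwise, for each $c\in C$ there are an integer $k_c$ and an open neighborhood $U_c$ such that $U_c^{k_c}$ is disjoint from $Z_{k_c}$. Choose finitely many $U_c$ that cover $C$, and let $n$ be the sum of their integers $k_c$. Any point of $Z_n$ has at least $k_c$ coordinates in one of these sets $U_c$. This gives a point of $U_c^{k_c}\cap Z_{k_c}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
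(1) $\Longrightarrow$ (2). Call a set of tokens \emph{stable} if every finite family drawn from it, with repetitions allowed, is safe. The letters (a)--(d) below refer to Lemma~\ref{lem:safe}.

We first find a stable set with a token for every $x\in M$. Let $C=\prod_{x\in M}F_x$. For finite $X\subseteq M$, let $Z_n(X)$ consist of those $(c_1,\ldots,c_n)\in C^n$ for which the family $((x,c_j(x)):x\in X,\,j\in[n])$ is safe. These sets are non-empty and closed by (a), and they shrink as $X$ grows by (b). By compactness, $Z_n=\bigcap_XZ_n(X)$ is non-empty. By (b), Lemma~\ref{lem:diagonal} applies and gives a $c\in C$ for which $\{(x,c(x)):x\in M\}$ is stable.

The union of a chain of stable sets is stable. By Zorn's lemma, the set just found lies in a maximal stable set $S$. Put $S_x=\{t:(x,t)\in S\}$. Each $S_x$ is non-empty, and $S_0=\{0\}$. By (a), stability is preserved if every $S_x$ is replaced by its closure in $F_x$. By maximality, each $S_x$ is therefore compact.

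Let $s\in S_x$ and $t\in S_y$. By repeated use of (c), adding $(x+y,s+t)$ to $S$ preserves stability. Hence $S_x+S_y\subseteq S_{x+y}$.

Conversely, let $u\in S_{x+y}$, and now let $C=\{(s,t)\in F_x\times F_y:s+t=u\}$, a compact space. For a finite family $P$ drawn from $S$, let $Z_n(P)$ consist of those $((s_j,t_j):j\in[n])\in C^n$ for which $P$ together with the $2n$ tokens $(x,s_j),(y,t_j)$ is safe. The family formed by $P$ and $n$ copies of $(x+y,u)$ is safe, so $n$ applications of (d) show that $Z_n(P)$ is non-empty. It is closed by (a), and it shrinks as $P$ grows by (b). As before, Lemma~\ref{lem:diagonal} applies to $Z_n=\bigcap_PZ_n(P)$. It gives $(s,t)\in C$ such that $S\cup\{(x,s),(y,t)\}$ is stable. By maximality, $s\in S_x$ and $t\in S_y$. Hence $S_{x+y}\subseteq S_x+S_y$.

(2) $\Longrightarrow$ (1). Call a $\T$-relation $R^*$ a \emph{good lift} of an $\M$-relation $R$ if $R^*(r)\in S_{R(r)}$ for all $r$. Good lifts exist and satisfy $\pi\circ R^*=h\circ R$. Since $S_{x+y}=S_x+S_y$, the good lifts of $R[Z]$ are precisely the marginals on $Z$ of the good lifts of $R$. Given a pairwise consistent collection and a rooted join tree, we can therefore choose good lifts from the root downwards so that they agree along the tree. They have a witness by Lemma~\ref{lem:along}, and its image under $\pi$ is the required witness.

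(2) $\Longrightarrow$ (3), for linear $\pi$. Well-order $I$ and order $\R^I$ lexicographically. This is a total order that is invariant under translations. Every non-empty compact set has a least element: minimize the coordinates one after another, and use compactness to pass to the intersection at limit stages. Put $g(x)=\min S_x$. Then $g(0)=0$, $\pi\circ g=h$, and $g(x+y)=\min(S_x+S_y)=g(x)+g(y)$.

The implication (3) $\Longrightarrow$ (4) is immediate, and (4) $\Longrightarrow$ (1) was noted in the preliminaries.
\end{proof}

\section{Monoids with a Compact Cover}

We now apply Theorem~\ref{thm:main} to three kinds of monoids: those whose free cover is compact, convex cones, and finite monoids.

\subsection{Optimality of the Free Cover}

An \emph{atom} is a non-zero element that is not the sum of two non-zero elements.

\begin{theorem}\label{thm:free}
Let $\K$ be a finitely generated cancellative monoid, or a closed submonoid of $[0,\infty)^d$ in which $0$ is isolated. For every cover $h:\M\to\K$, the following statements are equivalent:
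\begin{enumerate}\itemsep=0pt
\item[(1)] $h$ is adequate.
\item[(2)] $h$ factors through the free cover.
\item[(3)] On every schema, pairwise consistency up to $h$ coincides with pairwise consistency up to the free cover.
\end{enumerate}
Moreover, if $A$ is the set of atoms of $\K$, then the sum map $\alpha:\free{A}\to\K$ is an adequate cover, and $\free{A}$ is a retract of the domain of every adequate cover.
\end{theorem}

\begin{proof}
We first show that the free cover is compact and linear. Suppose that $\K$ is cancellative and is generated by non-zero elements $a_1,\ldots,a_d$. For $a\in K$, the vectors $n\in\N^d$ with $\sum_in_ia_i=a$ form an antichain, by cancellativity and positivity. By Dickson's lemma there are finitely many. Every decomposition of $a$ into non-zero summands arises by grouping the terms of one of these sums. Hence the fibers of $\free{K^+}\subseteq\R^{K^+}$ are finite.

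In the other case, let $I$ be the set of continuous real functions on $K^+$, and embed $\free{K^+}$ in $\R^I$ by sending the multiset $\{a_1,\ldots,a_k\}$ to $(\sum_jf(a_j):f\in I)$. The set $K^+$ is closed, and the additive norm $\|\cdot\|_1$ is at least some $\delta>0$ on it. Thus the fiber over $a$ is the union, over $k\leq\|a\|_1/\delta$, of continuous images of the compact sets $\{(a_1,\ldots,a_k)\in(K^+)^k:\sum_ja_j=a\}$.

Theorem~\ref{thm:main} now gives (1) $\Longrightarrow$ (2). The free cover factors through $h$, by choosing a preimage of each generator. If (2) holds, then lifts can be transferred in both directions, which gives (3). Since the free cover is adequate, (3) implies (1).

In both cases the decompositions of an element have bounded length, and a longest one consists of atoms. Hence $\alpha$ is a cover, and it is adequate because its domain is free. An adequate cover $h$ factors through the free cover and hence through $\alpha$, say $h=\alpha\circ g$. Choose a homomorphism $\sigma:\free{A}\to\M$ with $h\circ\sigma=\alpha$. For an atom $a$, the multiset $g(\sigma(a))$ has sum $a$, so it equals $\{a\}$. Therefore $g\circ\sigma$ is the identity.
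\end{proof}

\begin{example}
The atoms of the monoid $\R_1=(\{0\}\cup[1,\infty),+,0)$ from~\cite{AK} are the numbers in $[1,2)$. Every adequate cover of $\R_1$ thus contains a free monoid on continuum many generators.
\end{example}

\subsection{Convex Cones and Entanglement}

By a \emph{cone} we mean a non-zero closed convex cone that lies in a finite-dimensional real vector space and contains no line. A cone $\K$ is a monoid under addition. It has a linear functional $\ell$ that is positive on $K^+$, and the base $B=\{a\in K:\ell(a)=1\}$ is compact. The \emph{measure cover} of $\K$ sends each finite Borel measure $\mu$ on $B$ to $\int b\,d\mu(b)$.

\begin{theorem}\label{thm:cones}
Let $\K$ be a cone.
\begin{enumerate}\itemsep=0pt
\item[(1)] A homomorphism into $\K$ is adequate if and only if it factors through the measure cover.
\item[(2)] Let $\M$ be a cone with non-empty interior. A linear map $h:\M\to\K$ is adequate if and only if $h(x)=\sum_{k=1}^N\varphi_k(x)b_k$ for some $b_k\in K$ and some linear functionals $\varphi_k$ that are non-negative on $M$.
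\end{enumerate}
\end{theorem}

\begin{proof}
Integration against the continuous functions on $B$ embeds the measures in a power of $\R$, and induces the weak topology. The fiber over $a$ is a closed set of measures of mass $\ell(a)$, so it is compact. If $\mu=\sum_i\beta_i=\sum_j\gamma_j$, then the measures with densities $(d\beta_i/d\mu)(d\gamma_j/d\mu)$ with respect to $\mu$ have row sums $\beta_i$ and column sums $\gamma_j$. Thus the measure cover is compact and linear, and (1) follows from Theorem~\ref{thm:main}.

A map of the form in (2) factors through $(\R^{\geq0})^N$, so it is adequate. Conversely, let $h$ be adequate, and let $g$ be the homomorphism into the measures given by (1). For a Borel set $U$, the function $\varphi_U(x)=g(x)(U)$ is additive and non-negative on $M$. It is therefore monotone and homogeneous for non-negative rational scalars, hence for non-negative real scalars, and it extends to a linear functional. Partition $B$ into finitely many non-empty Borel sets $U_k$ of diameter at most $\varepsilon$, and pick $b_k\in U_k$. For all $x\in M$,
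\[
\Big\|h(x)-\sum_k\varphi_{U_k}(x)b_k\Big\|\leq\varepsilon\,\ell(h(x)).
\]
So $h$ is a limit of maps of the required form, and it remains to show that these maps form a closed set. Fix an interior point $u$ of $M$. They form the convex cone generated by the maps $x\mapsto\varphi(x)b$ with $\varphi\geq0$ on $M$, $\varphi(u)=1$, and $b\in B$. This generating set is compact and lies in the affine hyperplane $\{f:\ell(f(u))=1\}$. Hence the cone that it generates is closed.
\end{proof}

Consider now the cones of complex positive semidefinite matrices. A \emph{measurement} (POVM) is a relation over such a cone whose total is the identity matrix $\mathrm I$. A \emph{channel} is a unital completely positive map $\Lambda$ between matrix algebras. It is \emph{entanglement breaking} if and only if $\Lambda(X)=\sum_k\tr(A_kX)B_k$ for some positive semidefinite $A_k,B_k$~\cite{HSR}.

\begin{corollary}\label{cor:channels}
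A finite-dimensional channel is entanglement breaking if and only if it maps every pairwise consistent collection of measurements over a tree to a globally consistent collection.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:trees} and Theorem~\ref{thm:cones}, we need only show that requiring the total to be $\mathrm I$ loses nothing. Scale a pairwise consistent collection so that its total $U$ satisfies $U\sqsubseteq\mathrm I$. Then add to every relation a tuple $(*,*)$ with value $\mathrm I-U$, where $*$ is fresh. Pairwise consistency is preserved, by adding the constant tuple $*$ to each witness. As in Lemma~\ref{lem:expansion}, a witness for the new image restricts to a witness for the old one, up to the scaling.
\end{proof}

The overlaps are essential. With pairwise disjoint hyperedges in place of trees, one obtains the incompatibility breaking channels, which form a strictly larger class~\cite[Proposition~7 and Theorem~2]{HKRS}.

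A \emph{state} on $\mathbb C^m\otimes\mathbb C^n$ is a positive semidefinite matrix $\rho$ of trace one. It is \emph{separable} if it is a sum of tensor products of positive semidefinite matrices, and \emph{entangled} otherwise.

\begin{corollary}\label{cor:states}
For every state $\rho$ on $\mathbb C^m\otimes\mathbb C^n$, the following statements are equivalent:
\begin{enumerate}\itemsep=0pt
\item[(1)] $\rho$ is separable.
\item[(2)] Whenever $(R_e)$ and $(Q_f)$ are pairwise consistent collections of measurements on $\mathbb C^m$ and $\mathbb C^n$, over disjoint trees $G$ and $G'$, the probability distributions
\[
P_{ef}(r,s)=\tr\big(\rho\,(R_e(r)\otimes Q_f(s))\big)
\]
over the hyperedges $e\cup f$ are globally consistent.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) $\Longrightarrow$ (2). For $\rho=A\otimes B$, the collections $\tr(AR_e(\cdot))$ and $\tr(BQ_f(\cdot))$ have witnesses by Theorem~\ref{thm:AK}. The product of these witnesses is a witness for $(P_{ef})$. The general case follows by addition.

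(2) $\Longrightarrow$ (1). By scaling and adding fresh tuples as in Corollary~\ref{cor:channels}, statement (2) holds also for collections with arbitrary totals. We apply Theorem~\ref{thm:cones} twice.

Fix $(Q_f)$, give the attributes of $G'$ finite domains containing the values used, and let $\K$ be the set of families $(q[f])_f$, where $q$ ranges over the $\R^{\geq0}$-relations on all attributes of $G'$. This is a finitely generated cone. For positive semidefinite $X$, let $h(X)$ be the family of the relations $s\mapsto\tr(\rho(X\otimes Q_f(s)))$. It belongs to $\K$ by Theorem~\ref{thm:AK}. Given $(R_e)$ and a witness $P$ for $(P_{ef})$, the $\K$-relation $r\mapsto(P(r,\cdot)[f])_f$ is a witness for $(h\circ R_e)$. Hence $h$ is adequate by Proposition~\ref{prop:trees}, and
\[
h(X)=\sum_k\tr(A_kX)\,(q_k[f])_f
\]
for some positive semidefinite $A_k$ and some $\R^{\geq0}$-relations $q_k$.

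Define the linear map $\Gamma$ by $\tr(X\,\Gamma(Y))=\tr(\rho(X\otimes Y))$. It preserves positive semidefiniteness. The displayed equation says that $\Gamma(Q_f(s))=\sum_kq_k[f](s)A_k$, so $\sum_kq_kA_k$ is a witness for $(\Gamma\circ Q_f)$. Since $(Q_f)$ was arbitrary, $\Gamma$ is adequate. Thus $\Gamma(Y)=\sum_j\tr(B_jY)C_j$ with $B_j,C_j$ positive semidefinite, which means that $\rho=\sum_jC_j\otimes B_j$.
\end{proof}

\paragraph{Relation to Bell Scenarios}
When the measurements of each party do not overlap, some entangled states have a local hidden-variable model for all measurements~\cite{Bar}. Temistocles, Rabelo, and Terra Cunha~\cite{TRT} asked whether such states can become nonlocal when a party may embed its system in a larger space and perform commuting measurements together. In their models, the responses of that party must be inner consistent for each value of the hidden variable. Their formal definition gives this freedom to one party. If \emph{both} parties have it, then Corollary~\ref{cor:states} shows that every finite-dimensional entangled state is nonlocal.

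Indeed, over trees such a model implies global consistency, by Lemma~\ref{lem:along}. It remains to realize the measurements $(R_e)$ by projective ones that commute along the edges. Let $\Omega$ be the set of tuples over $G$, with finite domains. On $\mathbb C^m\otimes\mathbb C^\Omega$, let $\Pi^A_a$ project onto the tuples with value $a$ at $A$. For $e=\{A,B\}$, define the isometry $V_e\psi=\sum_rR_e(r)^{1/2}\psi\otimes t_r$, where $t_r$ is the basis vector of some tuple extending $r$. Then $V_e^*\Pi^A_a\Pi^B_bV_e=R_e(a,b)$. Root $G$ at a leaf, with edge $e_0$, and put $U_{e_0}=\mathrm I$. If $f$ is a child of the edge $e$ and they share $B$, then $\Pi^B_bV_e$ and $\Pi^B_bV_f$ have the same Gram matrix for each $b$. So some unitary $U$ commutes with all $\Pi^B_b$ and satisfies $UV_f=V_e$; put $U_f=U_eU$. The projections $U_e\Pi^A_aU_e^*$ do not depend on the edge $e$ containing $A$. They commute along edges, and they reproduce $(R_e)$ under the embedding $V_{e_0}$.

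\subsection{Finite Monoids}

The first part of Theorem~\ref{thm:main} characterizes the adequate covers of every finite monoid, because of the following fact.

\begin{proposition}\label{prop:finite}
Every finite monoid has a compact cover.
\end{proposition}

\begin{proof}
Choose $p\geq1$ such that $2pa=pa$ for all $a\in K$. Let $\T_p$ consist of the pairs $(n,n\bmod p)$ with $n\in\N$ and the pairs $(\infty,j)$ with $j\in\Z/p\Z$. It is a closed subset of the compact space $(\N\cup\{\infty\})\times\Z/p\Z$, and it is a monoid under coordinatewise addition.

Suppose that $\sum_ib_i=\sum_jc_j$ in $\T_p$. If all terms are finite, then the transportation property of $\N$ applies. Otherwise we may assume that $b_1$ and $c_1$ are infinite. Put $d_{i1}=b_i$ for $i>1$, put $d_{1j}=c_j$ for $j>1$, and put $d_{ij}=0$ for $i,j>1$. Let $d_{11}$ be the infinite element that makes the first row sum to $b_1$. Comparing residues shows that the first column sums to $c_1$. So $\T_p$ has the transportation property.

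For each $a\in K^+$, the map $n\mapsto na$ extends to a continuous homomorphism from $\T_p$ to the discrete monoid $\K$, by sending $(\infty,j)$ to $(p+j)a$ for $0\leq j<p$. The sum of these maps is a compact cover $\T_p^{K^+}\to\K$.
\end{proof}

These covers are not linear, but sometimes a homomorphism can still be selected.

\begin{example}\label{ex:two}
Let $\N_2=\{0,1,2\}$ with addition truncated at $2$. Truncation is a compact cover $\N\cup\{\infty\}\to\N_2$, and $x\mapsto\min S_x$ is additive for every set-valued factorization. So the adequate covers of $\N_2$ are those that factor through this cover.

For $k\geq2$, the truncated powerset $\mathbb P_k$ of~\cite{AK} is obtained from the powerset of $[k]$ by identifying all sets with at least two elements. The quotient map is a compact cover whose fibers are closed under union, and $x\mapsto\bigcup S_x$ is additive. So the adequate covers of $\mathbb P_k$ are those that factor through this quotient map.
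\end{example}

In general, linearity cannot be dropped from the second part of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:exotic}
There is a monoid with $15$ elements that has a finite adequate cover factoring through no monoid with the transportation property.
\end{proposition}

\begin{proof}
Let $\K$ consist of $0=(\emptyset,0)$ and the pairs $(U,a)$ with $\emptyset\neq U\subseteq[3]$ and $a\in\Z/2\Z$, where $(U,a)+(V,b)=(U\cup V,a+b)$. Let $\T$ consist of the partial functions from $[3]$ to $\Z/2\Z$. To add two of them, take the union of the domains and add the values, reading missing values as zero. Thus $\T$ is the third power of $\Z/2\Z$ with a new neutral element adjoined. An abelian group with a new neutral element has the transportation property, by the matrix in the proof of Proposition~\ref{prop:finite}, with group elements in place of infinite elements. Hence $\pi(t)=(\mathrm{dom}\,t,\sum_it(i))$ is a compact cover, in the discrete topology.

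Let $\M_0\subseteq\K$ consist of $0$ and the pairs $(U,a)$ with $|U|\geq2$. Define the cover $h:\T\times\M_0\to\K$ by $h(t,x)=\pi(t)+x$. For $x,y\in M_0$ we have $\pi^{-1}(x+y)=\pi^{-1}(x)+\pi^{-1}(y)$. Indeed, if $x=(U,a)$ and $y=(V,b)$ are non-zero, then we can split a function over $x+y$ into functions with domains $U$ and $V$, and correct both sums at a point of $U\cap V$. So $S_{(t,x)}=t+\pi^{-1}(x)$ is a set-valued factorization, and $h$ is adequate.

Suppose that $h$ factors through a monoid $\LL$ with the transportation property. Restricting to $\M_0$ gives homomorphisms $g:\M_0\to\LL$ and $p:\LL\to\K$ whose composition is the inclusion. Let $U(z)$ be the first component of $p(z)$. Call a decomposition $z=z_1+z_2+z_3$ in $\LL$ \emph{pure} if $U(z_i)\subseteq\{i\}$ for each $i$. If $(z_i)$ and $(z_i')$ are pure decompositions of the same element, then a matrix with these row and column sums has its off-diagonal entries mapped to $0$ by $p$. Hence $p(z_i)=p(z_i')$. The triple $(p(z_1),p(z_2),p(z_3))$ describes an element $\tau(z)$ of $\T$. We obtain a homomorphism $\tau$, defined on the submonoid of elements with a pure decomposition, such that $\pi\circ\tau=p$.

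Apply $g$ and the transportation property to the equation
\[
(\{1,2\},a)+(\{1,3\},0)=(\{1,3\},a)+(\{2,3\},0).
\]
The first row of the matrix gives a pure decomposition of $g(\{1,2\},a)$. By symmetry, and since the pairs with $|U|=2$ generate $\M_0$, the homomorphism $f=\tau\circ g$ is defined on all of $\M_0$. It satisfies $\pi(f(x))=x$.

Now $f([3],0)$ is idempotent and has domain $[3]$, so all its values are zero. For each two-element set $U$ we have $f([3],1)=f(U,1)+f([3],0)$, so $f([3],1)$ vanishes outside $U$. It therefore vanishes everywhere. But its values must sum to $1$, a contradiction.
\end{proof}

Next, we determine when the free cover can be replaced by a finite one. It is known that finite monoids with the transportation property are unions of groups; this follows from~\cite{Bro}. Proposition~\ref{prop:exotic} shows that adequate covers need a separate argument.

\begin{theorem}\label{thm:finite}
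Let $\K$ be a monoid with $n$ elements. The following statements are equivalent:
\begin{enumerate}\itemsep=0pt
\item[(1)] $\K$ has a finite adequate cover.
\item[(2)] $\K$ has a finite cover that is adequate for $P_3$.
\item[(3)] $\K$ is a union of groups.
\item[(4)] $\K$ has a cover of size at most $2^{n-1}$ whose domain has the transportation property.
\end{enumerate}
For $n\geq4$, the smallest adequate cover of the $n$-element monoid $\mathbb P_{n-2}$ has size $2^{n-2}$.
\end{theorem}

\begin{proof}
We start with an observation. If $h$ is adequate for $P_3$ and $\sum_ib_i=\sum_jc_j$ in $\M$, then some matrix over $\K$ has row sums $h(b_i)$ and column sums $h(c_j)$. This is Lemma~\ref{lem:expansion} for the relations $(i,0)\mapsto b_i$ and $(0,j)\mapsto c_j$, since $P_3$ is an expansion of the path with two edges.

The implications (4) $\Longrightarrow$ (1) $\Longrightarrow$ (2) are clear.

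(2) $\Longrightarrow$ (3). Call $a$ \emph{regular} if $2a\sqsubseteq a$. Sums of regular elements are regular. Suppose that there is an irregular element, and choose one, $a$, that is minimal in the preorder $\sqsubseteq$. In any decomposition of $a$, exactly one summand $d$ satisfies $a\sqsubseteq d$. At least one does, because some summand is irregular; and two cannot, because $a$ is irregular. Choose $x$ with $h(x)=a$. Since the cover is finite, $px=qx$ for some $1\leq p<q$. By the observation, there is a $p\times q$ matrix all of whose rows and columns sum to $a$. Counting its entries $d$ with $a\sqsubseteq d$ by rows and by columns gives $p=q$, a contradiction.

So every $a$ satisfies $a=2a+b$ for some $b$. Then $e=a+b$ is idempotent, $a+e=a$, and $a+(b+e)=e$. Thus $a$ belongs to a group with neutral element $e$.

(3) $\Longrightarrow$ (4). The maximal subgroups of $\K$ partition it, and the one containing $0$ is trivial by positivity. Adjoin a new neutral element to each of the others, $G_1,\ldots,G_s$, and take the product. It has the transportation property and maps onto $\K$ by summation. Its size is $\prod_i(|G_i|+1)\leq\prod_i2^{|G_i|}=2^{n-1}$.

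Finally, let $k=n-2$, let $h$ be an adequate cover of $\mathbb P_k$, and choose $x_i$ with $h(x_i)=\{i\}$. Suppose that $\sum_{i\in U}x_i=\sum_{j\in V}x_j$ and that $i\in U\setminus V$. Then $V$ is non-empty, and the observation gives a matrix whose row $i$ sums to $\{i\}$. This row contains the entry $\{i\}$, in a column that sums to $\{j\}$ with $j\neq i$, which is impossible. So the $2^k$ subset sums are distinct. The powerset cover in Example~\ref{ex:two} attains this bound.
\end{proof}

\section{Testing Adequacy Requires Unbounded Pathwidth}

By Theorem~\ref{thm:AK}, an identity cover that is adequate for $P_3$ is adequate. We now show that no comparable test exists for general covers.

\begin{theorem}\label{thm:pathwidth}
For every $k\geq0$, there are a submonoid $\K$ of $\N$ and a cover $h:\M\to\K$, with $\M$ finitely generated and cancellative, such that $h$ is adequate for every schema that has a join tree of pathwidth at most $k$, but $h$ is not adequate.
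\end{theorem}

Let $\M_0=\N\setminus\{1\}$. We will find a monoid $\K\subseteq\N$ and an integer $c\notin K$ such that multiplication by $c$ maps $\M_0$ into $\K$ and is adequate for the schemas in question. Since $c\notin K$, this map will not factor through a free monoid. The construction uses a cube with its corners cut off, a familiar source of lower bounds for cutting planes~\cite{CCH}. Put $m(x,y)=\min(y,x-y)$ and
\[
C_d=\Big\{(x,y_1,\ldots,y_d)\in\Z^{1+d}:\ 0\leq y_i\leq x\text{ for all }i,\ \ \sum_{i=1}^dm(x,y_i)\geq x\Big\}.
\]
The function $m$ is superadditive and positively homogeneous, so $C_d$ is a monoid. It has no element with $x=1$. A \emph{$d$-lift} of an $\M_0$-relation $R$ is a $C_d$-relation whose first coordinate is $R$. Repeating each $y_i$ exactly $q$ times turns a $d$-lift into a $qd$-lift, and this operation commutes with marginals.

\subsection{Lifting along Paths and Trees}

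A \emph{flow} in a network is a real function on the arcs that is conserved at all nodes other than the source and the sink. We use the integrality theorem for flows: every flow can be rounded to an integer flow by replacing each value by its floor or its ceiling (see~\cite[Chapter~19]{Sch}).

A standard consequence is that every integer flow $u$ is a sum of $q$ integer flows, each lying between $\lfloor u/q\rfloor$ and $\lceil u/q\rceil$ on every arc. To see this for $q>1$, round $u/q$ to an integer flow $y$. Then $(u-y)/(q-1)$ lies between the same bounds, and induction applies to $u-y$.

\begin{lemma}\label{lem:path}
Let $R_0(X_0),\ldots,R_s(X_s)$ be $\M_0$-relations such that consecutive ones are inner consistent. Let a $d$-lift of $R_0$ be given, and put $q=d+2$. Then $R_0,\ldots,R_s$ have $qd$-lifts such that consecutive ones are inner consistent and the first is the $q$-fold repetition of the given lift.
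\end{lemma}

\begin{proof}
Put $Z_j=X_{j-1}\cap X_j$ for $j\in[s]$. Form a network with a source, a sink, and a node $(j,z)$ for each $z\in\supp(R_j[Z_j])$. Each $r\in\supp(R_j)$ gives an arc of layer $j$, which goes from $(j,r[Z_j])$ to $(j+1,r[Z_{j+1}])$. Here the tail is the source if $j=0$, and the head is the sink if $j=s$. Conservation of flow expresses the agreement of consecutive marginals. In particular, the values $R_j(r)$ form a flow $x$, and $x\geq2$ on every arc.

The given lift defines $y_1,\ldots,y_d$ on layer $0$. Extend each $y_i$ to a real flow $\bar y_i$ by dividing, at every node, the incoming amount among the outgoing arcs in proportion to $x$. By the superadditivity and homogeneity of $m$, every arc satisfies
\[
0\leq\bar y_i\leq x\qquad\text{and}\qquad\sum_im(x,\bar y_i)\geq x.
\]
Round $q\bar y_i$ to an integer flow $u_i$. Write $u_i=y_{i1}+\cdots+y_{iq}$, where the $y_{il}$ are integer flows between $\lfloor u_i/q\rfloor$ and $\lceil u_i/q\rceil$. Then $0\leq y_{il}\leq x$ everywhere, and $y_{il}=y_i$ on layer $0$.

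Fix an arc. If $u_i\leq qx/2$, then $y_{il}\leq\lceil x/2\rceil\leq2x/3$, because $x\geq2$. Hence $m(x,y_{il})\geq y_{il}/2$, and $\sum_lm(x,y_{il})\geq m(qx,u_i)/2$. The symmetry $y\mapsto x-y$ gives the same bound when $u_i>qx/2$. Since $|u_i-q\bar y_i|\leq1$, we obtain
\[
\sum_{i,l}m(x,y_{il})\ \geq\ \frac12\sum_i\big(q\,m(x,\bar y_i)-1\big)\ \geq\ \frac{qx-d}{2}\ \geq\ x.
\]
Thus the flows $x$ and $y_{il}$ define the required lifts.
\end{proof}

\begin{lemma}\label{lem:lift}
For every $k$ there is a $D\geq3$ with the following property. If a collection of $\M_0$-relations agrees along a join tree $J$ of pathwidth at most $k$, then it has $D$-lifts that agree along~$J$.
\end{lemma}

\begin{proof}
Root $J$. In one \emph{round}, we delete from each remaining rooted subtree a path that starts at its root. We claim that $2k+1$ rounds suffice to delete $J$. For $k=0$, the tree has one node. For $k>0$, take a path $P$ from a vertex of the first non-empty bag to a vertex of the last. It meets all non-empty bags, so $J-P$ has pathwidth at most $k-1$. In the first round, delete the path from the root to one end of $P$. What remains of $P$, if anything, is a path starting at the root of a remaining subtree, and it can be deleted in the second round. The claim follows by induction.

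Put $d_0=3$, $d_j=d_{j-1}(d_{j-1}+2)$, and $D=d_{2k+1}$. Place above the root a relation with no attributes, whose value is the common total $x\in M_0$. It has the $3$-lift $(x,\lfloor x/2\rfloor,\lfloor x/2\rfloor,\lfloor x/2\rfloor)$. Suppose that this relation and those deleted before round $j$ have $d_{j-1}$-lifts that agree along the tree. Repeat all these lifts $d_{j-1}+2$ times, and apply Lemma~\ref{lem:path} to each path of round $j$, preceded by the parent of its top node. This gives $d_j$-lifts for all relations deleted so far, again agreeing along the tree. After round $2k+1$ we have the required $D$-lifts.
\end{proof}

\subsection{Construction of the Cover}

\begin{proof}[Proof of Theorem~\ref{thm:pathwidth}]
Take $D$ from Lemma~\ref{lem:lift} and put $Q=2D+2^D$. Let $\lambda:\R^{1+D}\to\R^Q$ be the linear map whose coordinates are
\[
y_i\quad\text{and}\quad x-y_i\quad(i\in[D]),\qquad
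\sum_{i\in I}y_i+\sum_{i\notin I}(x-y_i)-x\quad(I\subseteq[D]).
\]
An integer vector belongs to $C_D$ if and only if its image belongs to $\N^Q$. The coordinates of $\lambda(x,y)$ add up to $c_0x$, where $c_0=D+2^{D-1}(D-2)$.

Let $E$ be the finite set of vectors in $\N^Q$ with coordinate sum $c_0$. No member of $E$ is in the image of $\lambda$. Indeed, a preimage would have $x=1$ and integer $y_i$, so it would be an element of $C_D$ with $x=1$. A rational vector space is not a finite union of proper subspaces. Hence there is an integer vector $v$ that is orthogonal to the image of $\lambda$ and has $v\cdot n\neq0$ for all $n\in E$. Choose an integer $N>2c_0\|v\|_\infty$, and put $w_j=N+v_j$ for $j\in[Q]$ and $c=Nc_0$. Then $w_j>N/2$, and
\begin{equation}\label{eq:weight}
w\cdot\lambda(x,y)=cx.
\end{equation}

Let $\K\subseteq\N$ be generated by $w_1,\ldots,w_Q$. Since $(2,1,\ldots,1)$ and $(3,1,\ldots,1)$ lie in $C_D$, equation~\eqref{eq:weight} gives $2c,3c\in K$. On the other hand, $c\notin K$. For suppose that $w\cdot n=c$ with $n\in\N^Q$. Then $\sum_jn_j\leq2c_0$, so $|v\cdot n|<N$. Also $v\cdot n=N(c_0-\sum_jn_j)$ is a multiple of $N$. Hence $v\cdot n=0$ and $n\in E$, contrary to the choice of $v$.

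Let $\M=\N^Q\times\M_0$, and define the cover $h:\M\to\K$ by $h(n,x)=w\cdot n+cx$. Consider pairwise consistent $\M$-relations $(P_i,R_i)$ over a schema with a join tree $J$ of pathwidth at most $k$. Lemma~\ref{lem:lift} gives $D$-lifts $R_i^*$ of the $R_i$ that agree along $J$. The $\N^Q$-relations $P_i+\lambda\circ R_i^*$ also agree along $J$, so they have a witness by Lemma~\ref{lem:along}. By~\eqref{eq:weight}, the homomorphism $n\mapsto w\cdot n$ maps it to a witness for the relations $h\circ(P_i,R_i)$. Thus $h$ is adequate for this schema.

If $h$ were adequate, then by Theorem~\ref{thm:free} it would factor through the free cover, by way of some $g:\M\to\free{K^+}$. From $3g(0,2)=2g(0,3)$ we see that all multiplicities in $g(0,2)$ are even. Halving them gives a multiset of elements of $K$ with sum $c$. This contradicts $c\notin K$.
\end{proof}

\begin{corollary}\label{cor:test}
For every class $\mathcal C$ of trees, the following statements are equivalent:
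\begin{enumerate}\itemsep=0pt
\item[(1)] Every cover that is adequate for all members of $\mathcal C$ is adequate.
\item[(2)] $\mathcal C$ has unbounded pathwidth.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:trees} gives (2) $\Longrightarrow$ (1). For the converse, root a tree $G$ at a leaf and join each edge to its parent edge. This gives a join tree isomorphic to $G$ without its root, so its pathwidth is at most that of $G$. Hence, if $\mathcal C$ has bounded pathwidth, then Theorem~\ref{thm:pathwidth} refutes (1).
\end{proof}

\section{Concluding Remarks}

We examined the limits of two results of Atserias and Kolaitis. For finitely generated cancellative monoids, every cover that can replace the free cover factors through it. The test on $P_3$, which is complete for identity covers, must in general be replaced by schemas whose join trees have unbounded pathwidth. We close with three open problems.

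Theorem~\ref{thm:main} needs a compact cover. We found one for every finite monoid and for every finitely generated cancellative monoid. Is there a similar characterization of adequacy for all finitely generated monoids?

Corollary~\ref{cor:test} concerns classes of trees. For an arbitrary class of acyclic schemas to test adequacy, Theorem~\ref{thm:pathwidth} shows that the least pathwidth of a join tree must be unbounded. Is this condition also sufficient?

Finally, the proofs of Corollaries~\ref{cor:channels} and~\ref{cor:states} use compactness and give no bounds. How large a tree is needed to detect a channel at a given distance from the entanglement breaking ones, and do paths suffice for channels?

\end{document}
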